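# The Exact Trade-off Between Sufficient Changes and Sparse Mixing for Disentangled Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variables can be recovered from a nonlinear mixture if their distribution changes across many domains, or if the mixing is sparse enough. Recent work argues that each resource can make up for a shortage of the other, but offers only sufficient conditions. We determine the trade-off for every mixing graph and every pattern of changes. A matching condition, checkable in polynomial time, implies that generic smooth models are component-wise identifiable. The condition is also necessary whenever each latent variable changes in some domain. It gives one additional domain the same weight as one sparsely connected observed variable. When all latent variables change, $m\ge2$ domains suffice if and only if $m>\delta(G)$, where $\delta(G)$ is an explicit invariant of the mixing graph. Large classes of graphs need only one or two domains in any dimension, while some graphs with structural sparsity need almost as many domains as latent variables. Neither the graph nor the pattern of changes has to be known: a lexicographic sparsity constraint recovers both.

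## 1 Introduction

In disentangled representation learning one observes $\mathbf x=g(\mathbf z)$ and tries to recover each coordinate of $\mathbf z\in\mathbb R^n$. Independence of the coordinates is not enough when $g$ is nonlinear (Hyvärinen & Pajunen, 1999), so the theory of nonlinear independent component analysis (ICA) asks what else is needed.

Two answers dominate. The first uses data from several domains, and its standard nonparametric form requires $2n+1$ of them (Hyvärinen et al., 2019; Kong et al., 2022). The second restricts the graph that records which latent variables enter which observed variables (Zheng et al., 2022; Zheng & Zhang, 2023; Zheng et al., 2026). Li et al. (2025) combined the two, arguing that missing edges reduce the number of domains required. Montagna & Locatello (2026) showed that three domains suffice when the Jacobian is triangular. Appendix B discusses further related work.

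These results give sufficient conditions. For a general graph they do not say how many domains are needed, which missing edges help, or when disentanglement is impossible. This leaves the basic question open: *exactly which combinations of sparse mixing and distribution changes make the latent variables identifiable?*

The answer is a counting rule. Certain groups of latent variables, which we call pockets, can be mixed without creating edges, provided some observed variables and some likelihood ratios are held fixed. Each of these quantities is one constraint. If every pocket has at least as many constraints as members, generic models are identifiable (Theorem 1). This is a global statement that covers all smooth competing models with the same structure, generic or not. If some pocket lacks two constraints, no model is identifiable. If it lacks one, and every latent variable changes in some domain, identifiability fails on an open set of models (Theorem 2). Finally, the positive result persists when the structure is unknown (Theorem 3).

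## 2 Preliminaries

Let $n\geq 2$, and let $\mathcal Z\subseteq\mathbb R^n$ be a product of open intervals, for example $\mathbb R^n$. In domain $u\in\{0,\dots,m-1\}$ the data are generated by
$$
\mathbf x=g(\mathbf z),\qquad p(\mathbf z\mid u)=\prod_{i=1}^n p_i(z_i)\prod_{i\in I_u}q_{ui}(z_i),\qquad I_0=\emptyset. \tag{1}
$$
Here $g:\mathcal Z\to\mathbb R^d$ is a smooth embedding, and $g_k$ depends only on the coordinates in a nonempty set $P_k\subseteq[n]$. The functions $p_i$ and $p_iq_{ui}$ are smooth positive probability densities.

| Symbol | Description |
|---|---|
| $P_k$ | Parents of the observed variable $x_k$ |
| $I_u$ | Latent variables that change between domains $0$ and $u$ |
| $G=(P_1,\dots,P_d)$ | Mixing graph |
| $S=(G;I_1,\dots,I_{m-1})$ | Structure |
| Jets | All derivatives, of order $\ge0$, of the $g_k,p_i,q_{ui}$ in their own variables |

Since $g$ is an embedding, the latent variables can be assigned distinct children. We consider only such graphs. Two models are *equivalent* if their mixing functions have the same image and they give the same law of $\mathbf x$ in every domain. In that case $\hat{\mathbf z}=h(\mathbf z)$, where $h=\hat g^{-1}\circ g$ is a diffeomorphism.

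**Definition 1 (Component-wise Identifiability).** The variable $z_i$ is *identifiable* if, in every equivalent model with structure $S$, some $\hat z_j$ is an invertible function of $z_i$ alone. A model is identifiable if all its latent variables are.

**Definition 2 (Generic Model).** A model is *generic* if no nonzero polynomial in its jets, with rational coefficients, vanishes on a nonempty open subset of $\mathcal Z$.

To justify the name, fix $\mathcal Z$ and let $\mathcal M(S)$ be the set of models with $|g(\mathbf z)-g(\mathbf z')|\ge c|\mathbf z-\mathbf z'|$ for some $c>0$. Give it the topology of uniform convergence of each derivative of $g_k$, $\log p_i$ and $\log q_{ui}$. This is a Baire space, and the generic models form a residual subset (Appendix A.5). We call $S$ *generically identifiable* if the identifiable models form a residual subset of $\mathcal M(S)$.

**Definition 3 (Pocket).** A *pocket* is a pair $(A,U)$ with $\emptyset\ne A\subseteq U\subseteq[n]$ and $|U|\ge2$, such that every $P_k$ that meets $A$ satisfies $P_k\subsetneq U$ or $P_k\supseteq U$. We call $U$ its *scope*. Its *constraints* are the observed variables and domains in
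$$
N_x(A,U)=\{k:P_k\cap A\ne\emptyset,\ P_k\subsetneq U\},\qquad N_{\rm dom}(A)=\{u:I_u\cap A\neq\emptyset\}.
$$
Its *deficit* is $|A|-|N_x(A,U)|-|N_{\rm dom}(A)|$. The pocket is *deficient* if the deficit is positive.

## 3 Identifiability from Sufficient Changes and Sparse Mixing

We first show that the absence of deficient pockets is sufficient (**Theorem 1**) and then that it is necessary (**Theorem 2**). We deduce the exact number of domains (**Corollary 1**) and treat special graphs (**Corollary 2**).

### 3.1 Sufficiency of the Matching Condition

**Theorem 1 (Component-wise Identification).** *Consider a model (1) with structure $S$, and assume:*

- **A1 (Genericity).** *The model is generic.*
- **A2 (Matching Condition).** *Every pocket satisfies $|A|\le|N_x(A,U)|+|N_{\rm dom}(A)|$.*

*Then the model is identifiable. Under A1 alone, every latent variable that lies in the scope of no deficient pocket is identifiable.*

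**Intuition of the Theoretical Results.** The proof is in Appendices A.1–A.3. Suppose an estimated variable $\hat z_j$ mixes several true variables. Reweighting the data by any function of $\hat z_j$ keeps them inside the model class. Because the true model is generic, it must be able to reproduce this reweighting to first order. It can do so only by moving the latent variables along a vector field that respects the sparsity and the independence. We then vary the generic functions one at a time, from the largest parent sets downward, and find that such a field requires a deficient pocket.

**Discussion of Assumptions.** A1 concerns only the true model. It holds almost surely under any prior for which each finite set of jets at each point has a joint density. It excludes special families such as linear mixings, and nothing is claimed for them.

A2 concerns only the structure, and it can be checked in polynomial time. If $(A,U)$ is deficient, then some $P_k$ contains $U$, because $A$ has at least $|A|$ children. Replacing $U$ by the intersection of these $P_k$ gives a pocket with the same constraints. For any $i\in A$, this intersection equals $\bigcap\{P_k:i\in P_k,\ |P_k|\ge|U|\}$, so at most $n^2$ scopes need to be tried. For each scope, take the largest $A$ that forms a pocket and test whether it can be matched into its constraints (Hall, 1935).

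### 3.2 Necessity of the Matching Condition

**Theorem 2 (Non-identifiability).**

1. *If some pocket has deficit at least two, no model with structure $S$ is identifiable.*
2. *If some pocket is deficient and $\bigcup_uI_u=[n]$, then $\mathcal M(S)$ contains a nonempty open set of non-identifiable models.*

**Intuition of the Theoretical Results.** The proof is in Appendix A.4. Move $\mathbf z_A$ in a way that depends only on $\mathbf z_U$. An observed variable with $P_k\supseteq U$ gains no new parent. It is therefore enough to preserve the reference measure and one function for each constraint. A deficit of two leaves surfaces along which to move. A deficit of one leaves curves, and these can be closed.

Define the graph invariant
$$
\delta(G)=\max\Big(0,\ \max_{(A,U)\text{ pocket}}\big(|A|-|N_x(A,U)|\big)\Big).
$$

**Corollary 1 (Exact Trade-off).** *If every latent variable changes in some domain, then $S$ is generically identifiable if and only if A2 holds. In particular, if $m\ge2$ and $I_1=\dots=I_{m-1}=[n]$, then*
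$$
S\text{ is generically identifiable}\iff m\ge\delta(G)+1 .
$$
*For $m=1$, the structure is generically identifiable if $\delta(G)=0$, and no model is identifiable if $\delta(G)\ge2$.*

The theorems leave one case undecided: the largest deficit is exactly one, and some latent variable never changes. The deficit alone cannot decide this case, since both outcomes occur (Appendix A.5).

### 3.3 Special Cases

A fully connected graph has $\delta(G)=n$. Sparse graphs can do far better. Recall that $G$ has *structural sparsity* if each singleton $\{i\}$ is an intersection of parent sets (Zheng et al., 2022).

**Corollary 2 (One or Two Domains in Any Dimension).** *Suppose that no parent set is strictly contained in another. If no two latent variables have the same children, then two domains with $I_1=[n]$ identify every generic model. If $G$ has structural sparsity, one domain suffices.*

The hypothesis on containment cannot be dropped. Index $n=20$ latent variables by the three-element subsets of $\{1,\dots,6\}$. For $k\le6$, let $x_k$ depend on the subsets that contain $k$, and add fourteen fully connected observed variables. This graph has structural sparsity, yet $\delta(G)=14$. With at most $13$ domains no model is identifiable, and $15$ domains are needed generically. The same construction with $n=\binom{2s}{s}$ needs $n-O(\log n)$ domains.

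This example bears on two earlier results. Theorem 1 of Zheng et al. (2022) has a further hypothesis, which involves a constant matrix tied to the estimated model. The example shows that no genericity assumption on the true model can replace that hypothesis. The domain count $\max(|\mathrm{Pa}(\mathbf x_k)|,2|\mathbf z_a|+1)$ of Li et al. (2025, Appendix A.2) equals $\max(10,13)=13$ here for pairs of sparse observed variables. That count is therefore not sufficient in general.

## 4 Disentanglement with Unknown Structure

Let $c_s(S)$ be the number of functions among the $g_k$ and $q_{ui}$ that have $s$ arguments. Order the *profiles* $c(S)=(c_n,\dots,c_1)$ lexicographically. Minimizing the profile is the same as minimizing
$$
\sum_{k}\Lambda^{|P_k|}+\Lambda\sum_u|I_u|\qquad\text{for any fixed }\Lambda>d+mn. \tag{2}
$$

**Theorem 3 (Identification of the Structure).** *Assume A1 and A2. Every equivalent model, with any structure $\hat S$, satisfies $c(\hat S)\ge c(S)$. If equality holds, then after a permutation of the latent variables $\hat S=S$, and each $\hat z_i$ is an invertible function of $z_i$.*

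**Intuition of the Theoretical Results.** The proof is in Appendix A.6. By Theorem 1, the observed distributions determine each generic function up to reparametrization. A competing model needs enough free functions to reproduce them, and finitely many functions of fewer variables cannot replace a generic function of $s$ variables. A competitor with nothing to spare must itself be generic up to reparametrization, and then the proof of Theorem 1 applies.

The two terms of (2) play the roles of the sparse mixing constraint of Li et al. (2025) and the minimal change constraint of Xie et al. (2023). The weights matter. For $n=d=4$ and $P_k=[4]\setminus\{k\}$, one domain suffices by Corollary 2. The true graph has twelve edges, while the triangular solution of Hyvärinen & Pajunen (1999) has at most ten. Whenever that solution is smooth, a plain edge count prefers it to the truth.

## 5 Conclusion

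One matching condition describes how sparse mixing and distribution changes substitute for each other. It is sufficient for generic identifiability, with known or unknown structure, and it is necessary once every latent variable changes somewhere. The results concern exact distributions and smooth noiseless models. Finite-sample guarantees, tractable relaxations of (2), and the case of deficit one with unchanging latent variables remain open.

## A Proof

### A.1 Algebraic Models and Variations

All fields have characteristic zero. Let $L$ be a field with commuting derivations $\partial_1,\dots,\partial_n$, and let $\mathcal D=L[\partial_1,\dots,\partial_n]$ be its ring of differential operators. Put
$$
L_P=\{a\in L:\partial_ja=0\text{ for all }j\notin P\}.
$$
Any $\mathcal D$-module $M$ is contained in the differential field $\operatorname{Frac}\operatorname{Sym}_LM$. We use three standard facts.

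- **(F1)** For a differential subfield $L_0$, the Kähler differentials $\Omega_{L/L_0}$ form a $\mathcal D$-module in which $d$ commutes with the $\partial_i$ (Johnson, 1969). Elements are algebraically independent over a subfield if and only if their differentials over it are linearly independent (Eisenbud, 1995, §16.5). In particular, $L\otimes\Omega_{L_1/L_0}\to\Omega_{L/L_0}$ is injective for every intermediate field $L_1$.
- **(F2)** An element is *differentially algebraic* over a differential field if its derivatives are algebraically dependent over that field. If $L_1$ is generated over $L_0$ by differentially algebraic elements, then anything differentially algebraic over $L_1$ is so over $L_0$ (Kolchin, 1973, §II.8).
- **(F3)** A finitely generated $\mathcal D$-module $M$ has a characteristic variety, the support of its associated graded module over $L[\xi_1,\dots,\xi_n]$. For $M'\subseteq M$ we have $\operatorname{Char}M=\operatorname{Char}M'\cup\operatorname{Char}(M/M')$. The dimension of $M$ is that of $\operatorname{Char}M$. The $s$-dimensional multiplicity is additive in exact sequences of modules of dimension at most $s$, and positive in dimension exactly $s$ (Björk, 1979, Ch. 2).

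An *algebraic model* with structure $S$ consists of such derivations and of *generators* $g_k\in L_{P_k}$ and $p_i,q_{ui}\in L_{\{i\}}\setminus\{0\}$, with $\Delta=\det(\partial_ig_a)_{a,i\le n}\ne0$. We number the observed variables so that $i\in P_i$ for $i\le n$ in the true structure. The model is *free* if its jets are algebraically independent over $\mathbb Q$.

Fix a free model. Let $K$ be the field generated by its jets, and let $L$ be any differential field containing $K$. Write
$$
p=\prod_ip_i,\qquad q_u=\prod_{i\in I_u}q_{ui},\qquad Cv=\Big(\frac{v\cdot\nabla q_u}{q_u}\Big)_{1\le u<m},\qquad \operatorname{div}v=\frac1p\sum_i\partial_i(pv_i).
$$

**Lemma 1 (Varying a Generator).** *Let $\gamma$ be a generator with variable set $R$, and let $T\ge1$. There are a differential extension $L^+$ of $L$ and derivations $D_1,\dots,D_T:L\to L^+$ that commute with the $\partial_i$, have a common kernel, and satisfy the following.*

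1. *They kill every other generator, and they kill $L_P$ whenever $P\not\supseteq R$.*
2. *The derivatives of the elements $f_t=D_t\gamma$ in the variables $R$ are jointly algebraically independent over $L$.*

*Proof.* Let $K_0$ be generated by the jets of the other generators. Let $L_0$ be generated by $K_0$ and the kernels of the $\partial_j$, $j\in R$. This is a differential subfield of $L$. With respect to the derivations $(\partial_j)_{j\in R}$, the elements of these kernels are differentially algebraic over $K_0$, and $\gamma$ is not. By (F2), the jets of $\gamma$ are algebraically independent over $L_0$. Take $L^+=\operatorname{Frac}\operatorname{Sym}_L(\Omega_{L/L_0}^{\oplus T})$, let $D_t$ be $d$ followed by the inclusion of the $t$-th summand, and apply (F1). ∎

### A.2 A Linear Rigidity Statement

In this subsection, $U$ is a set with $|U|\ge2$ that is contained in the scope of no deficient pocket.

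**Proposition 1.** *Suppose that $v\in L^n$ satisfies*
$$
v\cdot\nabla g_k\in L_{P_k}\ \ (P_k\supseteq U),\qquad v\cdot\nabla g_k=0\ \ (P_k\not\supseteq U),\qquad Cv=0,\qquad\operatorname{div}v\in L_U .
$$
*Then $v=0$.*

We need two lemmas. Two sets are *incomparable* if neither contains the other.

**Lemma 2.** *Let $Q\supseteq U$.*

1. *If $(A,Q)$ is a pocket, then $y\mapsto\big((y\cdot\nabla g_k)_{P_k\subsetneq Q},\,Cy\big)$ is injective on vectors supported in $A$.*
2. *Let $w\ne0$ have entries in $L_Q$ and support $A\subseteq Q$. If $w\cdot\nabla g_k=0$ whenever $P_k$ is incomparable with $Q$, then $(A,Q)$ is a pocket.*

*Proof.* (1) Each nonempty subset of $A$ forms a pocket with scope $Q$, and none is deficient. Hall's theorem matches $A$ into its constraints. The corresponding minor is nonzero, because the nonzero entries of the matrix are algebraically independent.

(2) Let $P_k$ be incomparable with $Q$, and take $j\in P_k\setminus Q$. Differentiation gives $\sum_{i\in P_k}w_i\,\partial_j^t\partial_ig_k=0$ for $0\le t<|P_k|$. The coefficients are distinct jets, so the system is nonsingular. Hence $P_k$ misses $A$. ∎

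For $P\supseteq U$, define
$$
\bar P=\bigcap\{P_k:P_k\supsetneq P\},\qquad Q_i=\bigcap\{P_k:P_k\supsetneq P,\ i\in P_k\},
$$
where an empty intersection is $[n]$. Then $Q_i\supseteq\bar P\cup\{i\}$, and $Q_i=\bar P$ for $i\in\bar P$. Also, $i\in Q_j$ implies $Q_i\subseteq Q_j$. Call a vector $w$ *$P$-admissible* if
$$
w_i\in L_{Q_i}\text{ for all }i,\qquad w\cdot\nabla g_k=0\ \ (P_k\not\supseteq P),\qquad Cw=0,\qquad\operatorname{div}w\in L_P .
$$

**Lemma 3.** *Let $w\ne0$ be $P$-admissible with support $A$. On vectors $y$ supported in $A$, let $Hy$ consist of $Cy$ and of the entries $y\cdot\nabla g_k$ for all $k$ such that $P_k$ does not strictly contain $P$. Then $H$ is injective. Moreover, at least one of the following holds:*

- *($\alpha$) there is an $i\in A\setminus P$;*
- *($\beta$) some $P_k$ meets $A$ and is incomparable with $P$.*

*Proof.* We first show that $A\subseteq\bar P$. If not, there is an $i\in A\setminus\bar P$ such that $Q=Q_i$ is maximal among the $Q_j$, $j\in A$. Vary $p_i$ by Lemma 1, and put $f=Dp_i$ and $w'=Dw$.

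If $w'_j\neq0$, then $j\in A$ and $i\in Q_j$, so $Q_j=Q$. Thus $w'$ has entries in $L^+_Q$ and support in $Q\setminus\bar P$. A parent set that contains $P$ and meets this support must strictly contain $P$, and hence contains $Q$. For $P_k\not\supseteq P$ we have $w'\cdot\nabla g_k=D(0)=0$. So $w'\cdot\nabla g_k=0$ whenever $P_k\not\supseteq Q$. Since also $Cw'=0$, Lemma 2 gives $w'=0$. But then
$$
0=D(\operatorname{div}w)=\operatorname{div}w'+w_i\,\partial_i(f/p_i)=w_i\,\partial_i(f/p_i)\neq0,
$$
a contradiction.

Hence $A\subseteq\bar P$, and $w$ has entries in $L_{\bar P}$. A parent set incomparable with $\bar P$ does not contain $P$. By Lemma 2, $(A,\bar P)$ is a pocket and $H$ is injective.

If both ($\alpha$) and ($\beta$) failed, $(A,P)$ would be a pocket, and Lemma 2(1) would give $w=0$. ∎

The matrix $H$ has entries in $K$. We write $e_k$ for the unit vector of its row $\nabla g_k$. We will also use the following observation. If $f'$ is a variation of $g_k$, and $a,b$ are vectors over the field that was varied, then the second-order part of $\operatorname{div}((a\cdot\nabla f')\,b)$, as a differential operator in $f'$, has symbol
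$$
(a\cdot\eta)(b\cdot\eta),\qquad\eta\text{ supported in }P_k. \tag{3}
$$

*Proof of Proposition 1.* We first prove, by downward induction on $|P_l|$, that
$$
P_l\supsetneq U\ \text{ and }\ i\in P_l\quad\Longrightarrow\quad v_i\in L_{P_l}. \tag{4}
$$

**Step 1: the first variation.** Put $P=P_l$ and assume (4) for all larger parent sets. Vary $g_l$ with $T=2|P|$, and put $w_t=D_tv$. By Lemma 1 and the induction hypothesis, each $w_t$ is $P$-admissible, with $\operatorname{div}w_t=0$. Moreover,
$$
w_t\cdot\nabla g_l+v\cdot\nabla f_t\in L_P^+,\qquad w_t\cdot\nabla g_{l'}\in L_P^+\quad(P_{l'}=P,\ l'\ne l). \tag{5}
$$
It suffices to show that $w_t=0$. Indeed, (5) then gives $(\partial_jv)\cdot\nabla f_t=0$ for all $j\notin P$ and all $t$. The gradients $\nabla f_t$ span the vectors supported in $P$, so (4) follows.

Suppose instead that the $w_t$ are nonzero. They have a common support $A$, and Lemma 3 provides $H$. We record two facts that hold whenever $Hy=e_l$ has a solution $y$, which is then unique and has entries in $K$.

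*(i) The support of $y$ is $A$.* If $P_{l'}=P$, exchanging $g_l$ and $g_{l'}$ is an automorphism of $K$ that exchanges two rows of $H$. So $Hy^{l'}=e_{l'}$ has a solution with the same support as $y$. By injectivity, $w_t=\sum_{P_{l'}=P}(w_t\cdot\nabla g_{l'})\,y^{l'}$, which proves the claim.

*(ii) Let $\nu$ be a vector over a differential extension of $L^+$, and let $W$ be an $L^+$-subspace of that extension. If $\operatorname{div}((\nu\cdot\nabla f_t)\,y)\in W$ for all $t$, then $\nu_j\in W$ and $\operatorname{div}(\nu_jy)\in W$ for all $j\in P$.* To see this, expand
$$
\operatorname{div}((\nu\cdot\nabla f_t)\,y)=\sum_{j\in P}\big[(y\cdot\nabla\partial_jf_t)\,\nu_j+(\partial_jf_t)\operatorname{div}(\nu_jy)\big].
$$
Since $y\cdot\nabla g_l=1$, the vector $y$ is nonzero on $P$. The $2|P|$ coefficients are therefore independent linear forms in the jets of $f_t$. As $t$ ranges over $1,\dots,2|P|$, they form a square matrix with algebraically independent entries, which is invertible over $L^+$.

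**Step 2: case ($\alpha$) is impossible.** Vary $p_i$ on $L^+$ by a derivation $D'$. Put $f'=D'p_i$, $\nu=D'v$, $w'_t=D'w_t$ and $\sigma=\partial_i(f'/p_i)$. The vector $w'_t$ is supported in $A$, and $D'$ kills $L_P^+$. Applying $D'$ to (5) and to the equations for $w_t$ gives
$$
Hw'_t=-(\nu\cdot\nabla f_t)\,e_l,\qquad\operatorname{div}w'_t=-(w_t)_i\,\sigma\ne0 .
$$
Thus $w_t'\neq0$, the solution $y$ exists, and $w'_t=-(\nu\cdot\nabla f_t)\,y$. By (ii) with $W=L^+\sigma$, for $j\in P$ we have $\nu_j=\kappa_j\sigma$ with $\kappa_j\in L^+$, and $\operatorname{div}(\kappa_j\sigma y)\in L^+\sigma$. The coefficient of $\partial_i^2f'$ in the last expression is $\kappa_jy_i/p_i$, and $y_i\neq0$ by (i). So all $\kappa_j$ vanish and $w'_t=0$, a contradiction.

**Step 3: case ($\beta$) is impossible.** Now let $D'$ vary $g_k$. Put $f'=D'g_k$, $\nu=D'v$ and $w_t'=D'w_t$. Again $D'$ kills $L_P^+$, so
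$$
Hw'_t=-(\nu\cdot\nabla f_t)\,e_l-(w_t\cdot\nabla f')\,e_k,\qquad\operatorname{div}w'_t=0 .
$$
Here $w_t\cdot\nabla f'\ne0$, because $P_k$ meets $A$.

Suppose first that $e_l$ is not in the image of $H$. Then $H^{-1}(\operatorname{span}(e_l,e_k))$ is a line defined over $K$. Hence $w'_t=-(w_t\cdot\nabla f')\,\bar y$ for some $\bar y\in K^n$ with $\bar y\cdot\nabla g_k=1$. Both $w_t$ and $\bar y$ are nonzero on $P_k$, so (3) contradicts $\operatorname{div}w'_t=0$.

Otherwise there are $y,\bar y\in K^n$ with $Hy=e_l$ and $H\bar y=e_k$, and
$$
\operatorname{div}((\nu\cdot\nabla f_t)\,y)+\operatorname{div}((w_t\cdot\nabla f')\,\bar y)=0. \tag{6}
$$
Apply (ii) with $W$ the span of the first and second derivatives of $f'$. For $j\in P$, both $\nu_j$ and $\operatorname{div}(\nu_jy)$ lie in $W$. By (i), $y$ is nonzero on $P_k$, so passing from $\nu_j$ to $\operatorname{div}(\nu_jy)$ raises the order in $f'$ by exactly one. Therefore $\nu_j=a_j\cdot\nabla f'$ for some vector $a_j$ over $L^+$.

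Now (6) is an identity between linear differential operators applied to $f'$. It remains true when $f'$ is replaced by $g_k$. Since $w_t\cdot\nabla g_k=0$, fact (ii) with $W=0$ gives $a_j\cdot\nabla g_k=0$. Put $b_t=\sum_{j\in P}(\partial_jf_t)\,a_j$. By (3), the second-order part of (6) reads
$$
(b_t\cdot\eta)(y\cdot\eta)+(w_t\cdot\eta)(\bar y\cdot\eta)=0,\qquad\eta\text{ supported in }P_k .
$$
At $\eta=\nabla g_k$, the first three linear forms vanish and the fourth equals $1$. Differentiating in $\eta$ at this point shows that $w_t$ vanishes on $P_k$. This contradiction completes the proof of (4).

**Step 4: conclusion.** By (4), the vector $v$ is $U$-admissible. Suppose that $v\ne0$, and apply Lemma 3 with $P=U$. The entries of $Hv$ and the element $\operatorname{div}v$ lie in $L_U$.

In case ($\alpha$), vary $p_i$ and put $v'=D'v$. Then $Hv'=0$ and $\operatorname{div}v'=-v_i\,\partial_i(f'/p_i)\ne0$, which contradicts the injectivity of $H$.

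In case ($\beta$), varying $g_k$ gives $Hv'=-(v\cdot\nabla f')\,e_k$ and $\operatorname{div}v'=0$. So $v'=-(v\cdot\nabla f')\,\bar y$ with $\bar y\in K^n$ and $\bar y\cdot\nabla g_k=1$. This contradicts (3). ∎

### A.3 Component-wise Identification

For an algebraic model, let $X_1,\dots,X_n$ be the $L$-combinations of the $\partial_i$ that are dual to $g_1,\dots,g_n$. They commute, and they represent differentiation in the observed coordinates. The *observables* are the $g_k$, the $q_u$, the density $\rho=p/\Delta$, and all their $X$-derivatives. Let $\mathcal O$ be the field they generate. Two algebraic models in $L$ are *equivalent* if they have the same $X_a$ and the same observables. In that case $\partial_i=\sum_jh_{ji}\hat\partial_j$ for an invertible matrix $(h_{ji})$, and the two models have the same ring $\mathcal D$.

The *normalized jets* are the jets of the $g_k$ and $q_{ui}$ taken with the commuting derivations $\partial_i^\circ=p_i^{-1}\partial_i$. Since $\rho=1/\det(\partial^\circ_ig_a)$, each observable is given by a universal formula: a polynomial in the normalized jets divided by a power of this determinant. The normalized jets of a free model are algebraically independent, because they arise from the ordinary jets by an invertible triangular substitution over the field generated by the jets of the $p_i$.

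**Lemma 4.** *Let $E$ be a derivation from $L$ to a $\mathcal D$-module $M$ that commutes with some commuting basis of $\sum_iL\partial_i$. Let $v\in M^n$, and suppose that $D=E+v\cdot\nabla$ kills elements $y_1,\dots,y_n$ with invertible Jacobian. Then $D$ commutes with the derivations dual to the $y_j$.*

*Proof.* By the Leibniz rule, each commutator has the form $\mu\cdot\nabla$ with $\mu\in M^n$. It kills every $y_j$, so $\mu=0$. ∎

**Proposition 2.** *Let a free model with structure $S$ be equivalent to an algebraic model with structure $\hat S$. Assume that $\hat S=S$, or that the normalized jets of the second model are algebraically independent. Fix $j$ and put $U=\{i:h_{ji}\ne0\}$. If $|U|\ge2$, then $U$ is contained in the scope of a deficient pocket of $S$.*

*Proof.* **Reweighting the second model.** Under either hypothesis, the observables are values of the universal formulas for $\hat S$ at algebraically independent arguments. So every polynomial relation over $\mathbb Q$ among them is an identity between these formulas.

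Let $B=\mathcal D/\sum_{j'\ne j}\mathcal D\hat\partial_{j'}$, with generator $b$. This element represents an arbitrary function of $\hat z_j$. In the differential ring $L\oplus\varepsilon B$, where $\varepsilon^2=0$, replace $\hat p_j$ by $\hat p_j(1+\varepsilon b)$. The structure $\hat S$ is preserved, so the new observables satisfy every relation that the old ones do. Their $\varepsilon$-parts therefore define a derivation $E:\mathcal O\to B$. It commutes with the $X_a$, and
$$
Eg_k=0,\qquad Eq_u=0,\qquad E\rho=\rho b .
$$

**Transfer to the free model.** We may assume from the outset that $L$ contains elements $z_1,\dots,z_n$ dual to the $\partial_i$, by adjoining indeterminates. Apply (F1) with the derivations $X_a$. The map $L\otimes\Omega_{\mathcal O/\mathbb Q}\to\Omega_{L/\mathbb Q}$ is injective, and $E$ induces a $\mathcal D$-linear map $L\otimes\Omega_{\mathcal O/\mathbb Q}\to B$. Their pushout is a $\mathcal D$-module $M\supseteq B$. It gives an extension $E:L\to M$ that commutes with the $X_a$.

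Put $v_i=-Ez_i$ and $D=E+v\cdot\nabla$. By Lemma 4, $D$ commutes with the $\partial_i$. We claim that
$$
v\cdot\nabla g_k=Dg_k,\qquad (Cv)_u=\sum_{i\in I_u}\frac{Dq_{ui}}{q_{ui}},\qquad\operatorname{div}v+b=\sum_i\frac{Dp_i}{p_i}. \tag{7}
$$
The first two equations follow from $Eg_k=Eq_u=0$. For the third, differentiate the determinant to get $D\Delta/\Delta=\sum_i\partial_iv_i+(v\cdot\nabla\Delta)/\Delta$. Then compare $D\rho/\rho=Dp/p-D\Delta/\Delta$ with $D\rho/\rho=b+(v\cdot\nabla\rho)/\rho$.

**Discarding the terms that miss part of $U$.** Let $M_0\subseteq M$ be generated by the $Dp_i$, the $Dq_{ui}$, and the $Dg_k$ with $P_k\not\supseteq U$. Since $|U|\ge2$, each of these is killed by some $\partial_s$ with $s\in U$. So $\operatorname{Char}M_0$ lies in $\{\prod_{s\in U}\xi_s=0\}$. In contrast, $\operatorname{Char}B$ is the line spanned by $(h_{j1},\dots,h_{jn})$, which does not lie in that set. By (F3), $b\notin M_0$.

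By (7), the image of $v$ in $\operatorname{Frac}\operatorname{Sym}_L(M/M_0)$ satisfies the equations of Proposition 1, with $\operatorname{div}v=-b\ne0$. So the standing assumption on $U$ in Appendix A.2 must fail. ∎

*Proof of Theorem 1.* Let $h$ relate the true model to an equivalent model with structure $S$. After reflecting one estimated coordinate if necessary, its Jacobian determinant is positive.

There are countably many rational polynomials in the jets. By A1 and Baire's theorem, the values of the jets are algebraically independent at a dense set of points. At such a point, take Taylor series of both models, composing the functions of the second with $h$. This gives two algebraic models in $L=\operatorname{Frac}\mathbb R[[\mathbf z]]$, and the first is free. They are equivalent by the change of variables formula, and $h_{ji}$ is the Taylor series of $\partial h_j/\partial z_i$.

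Let $i$ lie in the scope of no deficient pocket. Proposition 2 gives
$$
\frac{\partial h_j}{\partial z_i}\cdot\frac{\partial h_j}{\partial z_{i'}}=0\qquad\text{for all }j\text{ and all }i'\ne i
$$
on a dense set, and hence everywhere. The Jacobian of $h$ is invertible. So at each point exactly one row has a nonzero entry in column $i$, and that row has no other nonzero entry. Its index $j$ is locally constant, hence constant. Since $\mathcal Z$ is a product of intervals, $h_j$ is a strictly monotone function of $z_i$ alone. Under A2 this applies to every $i$. ∎

### A.4 Non-identifiability

*Proof of Theorem 2.* For a pocket $(A,U)$ of deficit $e$, define $\Phi:\mathcal Z_U\to\mathbb R^{|U|-e}$ by listing the functions
$$
g_k\ \ (k\in N_x(A,U)),\qquad\sum_{i\in A\cap I_u}\log q_{ui}\ \ (u\in N_{\rm dom}(A)),\qquad z_i\ \ (i\in U\setminus A).
$$
Let $\omega=\prod_{i\in U}p_i\,d\mathbf z_U$. It suffices to find a nonzero compactly supported vector field on $\mathcal Z_U$ that preserves $\Phi$ and $\omega$.

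Indeed, let $\psi\ne\mathrm{id}$ be a map in its flow, extended by the identity on the other coordinates. It moves only $\mathbf z_A$ and preserves the latent law in every domain. We have $g_k\circ\psi=g_k$ unless $P_k\supseteq U$, and in that case $g_k\circ\psi$ still depends only on $\mathbf z_{P_k}$. So $g\circ\psi$, with the same densities, is an equivalent model with structure $S$. Since $|U|\ge2$, a permuted component-wise map that is the identity outside a compact subset of $\mathcal Z_U$ is the identity. Hence $\psi$ is not such a map.

(1) Let $e\ge2$. On an open set where $\Phi$ has constant rank, choose coordinates $t$ in which $\Phi$ does not depend on $t_1$ or $t_2$, and write $\omega=r(t)\,dt$. For a nonzero bump function $\chi$, the field $r^{-1}(\partial_{t_2}\chi,-\partial_{t_1}\chi,0,\dots,0)$ has the required properties.

(2) Choose a deficient pocket with $A$ minimal for its scope. Its deficit is one.

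Suppose first that some level set of $\Phi$ has a component that is a circle of regular points. A neighborhood of this circle is then a circle bundle over a ball of values of $\Phi$. Define $y$ there by $\iota_y\omega=d\Phi_1\wedge\dots\wedge d\Phi_{|U|-1}$. This field is nonzero and preserves $\Phi$ and $\omega$. For a bump function $\chi$ on the ball, the field $\chi(\Phi)\,y$, extended by zero, has the required properties. A circle of regular points persists under $C^1$-small perturbations. It therefore remains to find one model in $\mathcal M(S)$ that has such a circle.

Take $g$ linear, and take the $\log q_{ui}$ affine near a point $\mathbf z^*$, with algebraically independent slopes throughout. The gradients of the constraints in the variables $A$ form an $(|A|-1)\times|A|$ matrix. By minimality and Hall's theorem, all its maximal minors are nonzero. So its kernel is a line with support $A$.

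By hypothesis there is a $u\in N_{\rm dom}(A)$. Deleting row $u$ enlarges the kernel to a plane $\Pi$. A vector of $\Pi$ that vanishes on $A\cap I_u$ lies in the original kernel, and is therefore zero. Now redefine $\log q_{ui}$ near $z_i^*$ to be $(z_i-z_i^*)^2$ plus a constant, for $i\in A\cap I_u$. The sum of these squares is positive definite on $\mathbf z^*+\Pi$. Its small level curves are the required circles. ∎

### A.5 Genericity, Corollaries and Examples

**Generic models are residual.** Smooth tuples $(g_k,\log p_i,\log q_{ui})$ form a completely metrizable space in our topology. Normalization of the densities is a closed condition. The lower Lipschitz bound is an open condition, because $\mathcal Z$ is convex. So $\mathcal M(S)$ is a Baire space. Fix a nonzero rational polynomial in the jets and a rational point of $\mathcal Z$. Nonvanishing at that point is an open condition. It is also dense: small bumps move any finite set of jets freely, and further bumps away from the point restore normalization. Intersecting these countably many sets proves the claim.

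**Corollary 1** now follows from Theorems 1 and 2. When all $I_u=[n]$, we have $|N_{\rm dom}(A)|=m-1$.

**Corollary 2.** Let $(A,U)$ be a pocket with $|A|>|N_x(A,U)|$. Since $A$ has at least $|A|$ children, some parent set contains $U$. By hypothesis, no parent set is then strictly contained in $U$. So every parent set that meets $A$ contains $U$. This is impossible under structural sparsity, which gives $\delta(G)=0$. In general it forces the members of $A$ to have the same children, so distinct children give $\delta(G)\le1$. Apply Theorem 1. ∎

**The example in Section 3.3.** The pocket $([n],[n])$ gives $20-6=14$. Any pocket with $|A|>10$ meets all six sparse parent sets, each of size ten, and they are then strictly contained in its scope. So $\delta(G)=14$.

**Both outcomes occur for $m=1$ and $\delta(G)=1$.** Let $P_1=\{1\}$ and $P_2=\{1,2\}$. Then $\hat z_1$ is an invertible function of $z_1$. For each $z_1$, the map $z_2\mapsto\hat z_2$ is monotone, has a fixed orientation, and carries $p_2$ to $\hat p_2$. Such a map is unique, so every model is identifiable.

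Next let $n=3$, $P_1=\{1,2\}$, $P_2=\{2,3\}$ and $P_3=P_4=P_5=[3]$. For $g=(z_1^2+z_2^2,\ z_3-z_2,\ z_1,z_2,z_3)$ on $\mathbb R^3$, the map $\Phi=(g_1,g_2)$ has level circles of regular points. By Appendix A.4, all nearby models are non-identifiable.

### A.6 Identification of the Structure

Let $K^\circ\supseteq\mathcal O$ be the field generated by the normalized jets of the free model.

**Lemma 5.** *Under A2, the field $K^\circ$ has finite transcendence degree over $\mathcal O$.*

*Proof.* Take the fraction field of $K\otimes_{\mathcal O}K$ modulo a minimal prime. It contains two copies $K$ and $K'$ that are algebraically independent over $\mathcal O$. The $X_a$ extend to it, since derivations preserve minimal primes in characteristic zero. We obtain two equivalent free models with structure $S$.

By Proposition 2, after relabeling, $\partial_i'^{\circ}=\lambda_i\partial_i^\circ$ for some nonzero $\lambda_i$. These derivations commute, so $\partial_j\lambda_i=0$ for $j\ne i$. Equality of the two densities $\rho$ gives $\prod_i\lambda_i=\pm1$, so each $\lambda_i$ is a constant. Likewise, set $q_{ui}=1$ for unchanged variables. The ratios $q'_{ui}/q_{ui}$ each depend on one variable and have product $1$ over $i$, so they are constants.

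Hence $K'^\circ$ lies in a finitely generated field extension of $K^\circ$. The two fields are algebraically independent over $\mathcal O$, so the claim follows. ∎

*Proof of Theorem 3.* Pass to Taylor series at one of the points used in the proof of Theorem 1.

**Measuring modules.** For a finitely generated $\mathcal D$-module $M$, let $\mu_s(M)$ be the $s$-dimensional multiplicity of its largest submodule of dimension at most $s$. Put $\mu(M)=(\mu_n,\dots,\mu_0)$. The following are consequences of (F3).

- For a submodule, no entry of $\mu$ increases. If the submodule has finite codimension over $L$, then $\mu_n,\dots,\mu_1$ are unchanged.
- For a proper quotient, $\mu$ strictly decreases in the lexicographic order. Indeed, if the kernel has dimension $s$, then $\mu_t$ is unchanged for $t>s$, and $\mu_s$ drops.
- The module $\mathcal D/\sum_{j\notin P}\mathcal D\partial_j$ has $\mu_{|P|}=1$ and all other entries zero, since its associated graded module is the domain $L[\xi_i:i\in P]$.

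Let $N=L\otimes\Omega_{K^\circ/\mathbb Q}$, with the module structure given by the $\partial_i^\circ$. The normalized jets are algebraically independent. So $N$ is a direct sum of modules of the last kind, one for each $g_k$ and each $q_{ui}$, and $\mu(N)=(c(S),0)$.

Define $\hat K^\circ$ and $\hat N$ in the same way for the competing model. Then $\hat N$ is a quotient of the corresponding direct sum for $\hat S$. Hence $\mu(\hat N)\le(c(\hat S),0)$. By (F1), equality forces the normalized jets of the competitor to be algebraically independent.

**Comparing the two models.** Put $F=\mathbb Q(g_1,\dots,g_n)$ and $\mathcal E=L\otimes\Omega_{\mathcal O/F}$, with the module structure given by the $X_a$. Consider the derivation
$$
K^\circ\to\Omega_{K^\circ/\mathbb Q},\qquad y\mapsto dy-\sum_{a\le n}(X_ay)\,dg_a .
$$
It kills $g_1,\dots,g_n$, so it commutes with the $X_a$ by Lemma 4. The linear map it induces on differentials is a projection with kernel $\operatorname{span}(dg_1,\dots,dg_n)$. By (F1), it therefore embeds $\mathcal E$ in $N$ as a $\mathcal D$-module. The codimension is $n+\operatorname{trdeg}(K^\circ/\mathcal O)$, which is finite by Lemma 5. The same construction embeds $\mathcal E$ in $\hat N$. Consequently,
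$$
(c(S),0)=\mu(\mathcal E)\le\mu(\hat N)\le(c(\hat S),0).
$$

This proves $c(\hat S)\ge c(S)$. If equality holds, the normalized jets of the competitor are algebraically independent, so Proposition 2 applies at every point of the dense set. As in the proof of Theorem 1, $h$ is component-wise after a permutation.

By A1, each $g_k$ depends on all of $P_k$, and each $q_u$ depends on all of $I_u$. Thus $\hat P_k\supseteq P_k$ and $\hat I_u\supseteq I_u$. The penalty (2) is strictly increasing under inclusion, so $\hat S=S$. ∎

## B Related Works

**Distribution changes.** Identifiability from auxiliary variables was developed by Hyvärinen et al. (2019), Khemakhem et al. (2020) and Kong et al. (2022), among others. Their rank conditions are explicit and place no genericity requirement on the mixing function, at the price of more domains or of an exponential family. Wendong et al. (2023) give upper and lower bounds for single-variable interventions under unrestricted mixing.

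**Sparse mixing.** Moran et al. (2022) use observed variables with a single parent. Zheng et al. (2022) introduced structural sparsity, and Zheng et al. (2026) weakened it to a diversity condition, again with a hypothesis that involves the estimated model. The proposal to combine sparsity with distribution changes is due to Li et al. (2025), who also asked how their notion of sparsity relates to structural sparsity.

**Methods.** Measure-preserving maps and divergence-free flows are familiar sources of non-identifiability (Hyvärinen & Pajunen, 1999; Buchholz et al., 2022), and Theorem 2 adapts them to pockets. The first step of Proposition 2 follows the tangent-space approach to generic uniqueness of tensor decompositions (Chiantini & Ottaviani, 2012). Differential algebra has long been used to study parametric dynamical systems (Ljung & Glad, 1994). The numbers $\mu_s$ are analogues of the arithmetic degrees of Bayer & Mumford (1993).
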